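# Pricing American Options with Many Exercise Dates: How Q-Value Iteration Can Lose the Early Exercise Premium

Claude

*Autonomous unpublished manuscript*

We study the price bounds of Haugh and Kogan (2004) in the nondegenerate Black–Scholes model, when maturity is fixed and the number of exercise dates grows. Continuation values come from approximate Q-value iteration with exact expectations and a fixed architecture. We first consider calls on the maximum and on the geometric mean of two or more stocks. The architecture is a logistic network with one hidden layer of any fixed size, bounded weights, and stock prices as inputs, trained by least squares on a bounded box. In the limit, the lower bound is no better than exercising immediately or at maturity, apart from the contribution of paths that leave the box. We then consider the basket put with polynomial regression in log-prices. Here the upper bound converges to the true price as the degree grows, uniformly in the number of dates. With one stock, the limiting error of the lower bound also vanishes as the degree grows. With two or more stocks, the lower bound collapses at every degree. The cause is that the fitted exercise region shrinks to a set of codimension at least two, which the stock prices do not hit.

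## 1. Introduction

Simulation methods for American options usually report an interval. An approximate continuation value defines an exercise rule, whose expected payoff is a lower bound on the price. It also defines a martingale, which gives an upper bound by the duality of Haugh and Kogan (2004) and Rogers (2002). Because continuous exercise is approximated by many discrete dates, it matters how the two bounds behave as the number of dates, $N$, increases.

The known guarantees deteriorate with $N$. Haugh and Kogan bound both pricing errors by sums of $N$ approximation errors. For the upper bound, Chen and Glasserman (2007) obtain growth of order $\sqrt N$. Tsitsiklis and Van Roy (2001) bound the approximation errors of linear Q-value iteration with a further factor $\sqrt N$. Convergence results such as those of Glasserman and Yu (2004), Belomestny (2011), and Herrera et al. (2021) hold $N$ fixed.

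Haugh and Kogan (§§3.2, 3.3, 4.2, 4.4) expect better behavior than their worst-case estimates allow. They argue that the upper bound should deteriorate sublinearly, that the lower bound should stay accurate however large $N$ is, and that the choice among sufficiently rich architectures should matter little.

We show that the expectation about the lower bound fails in an extreme way. The examples use standard payoffs and standard architectures, and the approximations are those that the algorithm itself produces. Expectations are exact, so sampling error plays no role.

Our first result concerns the two payoffs studied by Haugh and Kogan, on $d\ge2$ stocks, and their logistic networks. We give the networks raw prices as inputs, bound their weights, and train them on a bounded box. As $N\to\infty$, the lower bound is at most the larger of the intrinsic value and the European price, plus a term for paths that leave the box. This holds for every fixed number of neurons, even with globally optimal training.

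Our second result compares the two bounds for the basket put with polynomial regression in log-prices. At high degree, the continuation values and the upper bound are accurate uniformly in $N$. The lower bound remains accurate as $N\to\infty$ when $d=1$, and collapses at every degree when $d\ge2$.

Two earlier observations are related. Value iteration accumulates an upward bias, which Stentoft (2014) compares with the behavior of the method of Longstaff and Schwartz (2001). In reinforcement learning, Baird (1994) and Tallec et al. (2019) point out that differences between Q-values vanish with the time step. Both effects are present in one dimension, where we prove that the lower bound survives. They therefore do not explain the collapse. We know of no earlier result that establishes it or its dependence on dimension.

Section 2 sets out the model and the algorithm. Section 3 proves a general criterion for collapse and states the two applications. Section 4 concludes, and the remaining proofs are in Appendix A.

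## 2. Problem Formulation

**Market.** Under the risk-neutral measure, $d$ stocks satisfy
$$dS^i_t=S^i_t[(r-\delta_i)\,dt+\sigma_i\,dB^i_t],$$
where $r,\delta_i\ge0$, $\sigma_i>0$, and the Brownian motions have a constant nonsingular correlation matrix. The vector of log-prices is $X_t=X_0+bt+\Sigma W_t$, with $\Sigma$ invertible and $W$ a standard Brownian motion. We regard functions of the state as functions of either the prices $s$ or the log-prices $x$.

**Option Payoff.** The payoff is $h=\max(0,g_1,\dots,g_I)$, with each $g_i$ real analytic. For a strike $K>0$, we consider:

- the call on the maximum, $g_i=s_i-K$;
- the call on the geometric mean, $g_1=(s_1\cdots s_d)^{1/d}-K$;
- the basket put, $g_1=K-(s_1+\dots+s_d)/d$.

Write $Z(t)=e^{-rt}h(S_t)$ and $Z^*=\max_{t\le T}Z(t)$. The latter is integrable.

**Exercise Dates and Option Price.** The dates are $t_j=j\Delta$, $j=0,\dots,N$, where $\Delta=T/N$. Let $Z_j=Z(t_j)$, and let $E_j$ denote conditional expectation at $t_j$. The option price is $V^N$, and the true continuation values are $Q_j$. The European price is $V^E=E[Z(T)]$. As $N\to\infty$, $V^N$ tends to the price under continuous exercise.

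**Approximate Q-Value Iteration.** Let $P\phi(x)=e^{-r\Delta}E[\phi(X_\Delta)\mid X_0=x]$. Starting from $\widetilde Q_N=0$, the algorithm sets $\widetilde V_{j+1}=\max(h,\widetilde Q_{j+1})$ and fits $\widetilde Q_j$ to $P\widetilde V_{j+1}$. The fit is chosen from an architecture $\mathcal F$ that does not depend on $N$.

**The Two Bounds.** Define
$$\tau=\min\{j:\widetilde Q_j(X_{t_j})\le h(X_{t_j})\},\qquad v_j=e^{-rt_j}\widetilde V_j(X_{t_j}).$$
The bounds of Haugh and Kogan are
$$\underline V^N=E[Z_\tau],\qquad \overline V^N=E\max_{0\le j\le N}\Big(Z_j-\sum_{k=1}^j(v_k-E_{k-1}v_k)\Big).$$
They satisfy $\underline V^N\le V^N\le\overline V^N$.

## 3. Theory

The collapse occurs in three steps.

*Step 1.* Wherever the fit lies below the payoff, the next regression pushes it up. With many dates, the fits come arbitrarily close to dominating the payoff.

*Step 2.* Exercise with a positive payoff is then confined to the vicinity of points where a dominating function touches the payoff. In our examples these points form a set of codimension at least two.

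*Step 3.* This set moves with time, but too regularly to meet the path of the stock prices.

### 3.1. The Contact Set

By a *hypersurface* we mean a nonempty connected real-analytic submanifold of codimension one, however small. Let $\mathcal D$ be an open set of states. A family $\mathcal F$ of real-analytic functions has *thin contact* on $\mathcal D$ if no $f\in\mathcal F$ with $f\ge h$ on $\mathcal D$ agrees with one of the $g_i$ on a hypersurface in $\mathcal D$.

**Theorem 1 (Collapse of the Lower Bound).** *Let $d\ge2$, and let $\mathcal F$ have thin contact on $\mathcal D$. Suppose that the following hold for each $\eta\in(0,T/2)$, with $J_N=\{j:\eta\le t_j\le T-\eta\}$.*

*(i) The functions $\widetilde Q_j$, for $j\in J_N$ and $N\ge1$, lie in a subset of $\mathcal F$ that is compact in $C^\infty(\mathcal D)$.*

*(ii) For every $q$ and every compact $B\subset\mathcal D$,*
$$\sup_N\sum_{j,\,j+1\in J_N}\|\widetilde Q_j-\widetilde Q_{j+1}\|_{C^q(B)}<\infty.$$

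*(iii) For every compact $B\subset\mathcal D$, $\max_{j\in J_N}\|(h-\widetilde Q_j)^+\|_{L^2(B)}\to0$.*

*Then*
$$\limsup_{N\to\infty}\underline V^N\le\max\{h(S_0),V^E\}+E[Z^*;\ X_t\notin\mathcal D\text{ for some }t\le T].\tag{1}$$

A *differential polynomial* in $F$ is a polynomial with integer coefficients in $F$ and its partial derivatives. The next lemma uses the device of adjoining Jacobian minors, familiar from singularity theory (Boardman 1967).

**Lemma 1.** *Let $F$ be analytic near $x\in\mathbb R^d$, with $d\ge2$ and $F(x)=0$. Suppose that $F$ vanishes on no hypersurface through $x$. Then there are two differential polynomials in $F$ that vanish at $x$ and have linearly independent gradients there.*

**Proof.** The function $F$ vanishes to finite order at $x$. Some derivative $G=\partial^\alpha F$, possibly $F$ itself, therefore has $G(x)=0$ and $\nabla G(x)\ne0$. The vector fields
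$$Y_{ab}=(\partial_aG)\partial_b-(\partial_bG)\partial_a$$
span the tangent spaces of the hypersurface $\{G=0\}$ near $x$.

Suppose the conclusion fails. Then every differential polynomial $H$ with $H(x)=0$ has $\nabla H(x)$ parallel to $\nabla G(x)$. Hence $Y_{ab}H$ is again a differential polynomial that vanishes at $x$. By induction, all iterated tangential derivatives of $F$ vanish at $x$. Analyticity gives $F=0$ on $\{G=0\}$ near $x$, a contradiction. □

**Proof of Theorem 1.** Fix $\eta$ and a compact $B\subset\mathcal D$. Let $A_N$ be the event that, for some $j\in J_N$,
$$X_{t_j}\in B\quad\text{and}\quad\widetilde Q_j(X_{t_j})\le\max_i g_i(X_{t_j}).$$
We first prove that $\Pr(A_N)\to0$. Suppose instead that these probabilities stay bounded away from zero along a subsequence.

*A limiting family.* Exhaust $\mathcal D$ by compact sets $B_q$, $q\ge1$, each contained in the interior of the next. Write $|\cdot|_q$ for the $C^q(B_q)$ norm, and let $C_q\ge1$ bound the corresponding sum in (ii). For $j\in J_N$, set
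$$\lambda_j=t_j+\sum_{i\in J_N,\ i<j}\ \sum_{q\ge1}\frac{|\widetilde Q_{i+1}-\widetilde Q_i|_q}{2^qC_q}\ \in[0,T+1].$$
Then
$$|t_i-t_j|\le|\lambda_i-\lambda_j|,\qquad|\widetilde Q_i-\widetilde Q_j|_q\le2^qC_q|\lambda_i-\lambda_j|.\tag{2}$$

By (i), the sets $\{(\lambda_j,t_j,\widetilde Q_j):j\in J_N\}$ lie in one compact metric space. A further subsequence therefore converges in the Hausdorff metric. The inequalities (2) pass to the limit. The limit is thus a graph $\{(\lambda,t(\lambda),f_\lambda):\lambda\in\Lambda\}$ over a compact set $\Lambda\subset\mathbb R$, with the same Lipschitz bounds. By (i) and (iii), $f_\lambda\in\mathcal F$ and $f_\lambda\ge h$ on $\mathcal D$.

With positive probability, infinitely many of the events $A_N$ in this subsequence occur. When they do, continuity of $X$ yields $\lambda$ and $i$ such that
$$X_{t(\lambda)}\in B,\qquad(f_\lambda-g_i)(X_{t(\lambda)})=0.\tag{3}$$
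We show that (3) has probability zero.

*Codimension two.* Fix $i$, two differential polynomials, and two of the coordinates. Write $x=(y,z)$, where $y\in\mathbb R^2$ consists of those coordinates. Let $\Phi(\lambda,x)\in\mathbb R^2$ be the values of the two differential polynomials applied to $f_\lambda-g_i$. Let $\Gamma$ be the subset of $\Lambda\times\mathcal D$ on which $\Phi=0$ and $\partial_y\Phi$ is invertible. There are countably many such sets $\Gamma$. By thin contact and Lemma 1, they cover all $(\lambda,x)$ at which $f_\lambda$ equals some $g_i$.

The map $\Phi$ is locally Lipschitz, and $\partial_x\Phi$ is jointly continuous. Near each point of $\Gamma$, any two points of $\Gamma$ therefore satisfy
$$|y-y'|\le L(|\lambda-\lambda'|+|z-z'|)$$
for some $L$. By Lipschitz extension, $\Gamma$ is covered by countably many graphs $y=\psi(\lambda,z)$ with $\psi$ globally Lipschitz. It suffices to show that $(\lambda,X_{t(\lambda)})$ almost surely avoids one such graph.

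*The graph is not hit.* The following is the usual occupation-time argument; see Graversen (1982) for related planar results. Let $L\ge1$ be a Lipschitz constant of $\psi$. Split $\Lambda$ into $O(1/\epsilon)$ sets of diameter at most $\epsilon$, and choose $\lambda_0$ in one of them. A hit with $\lambda$ in that set forces $X$ to visit the tube
$$\mathcal T=\{(y,z):|y-\psi(\lambda_0,z)|\le L\epsilon\}$$
during a fixed interval $[t_*,t_*+\epsilon]$, where $t_*\ge\eta$.

At times $t\ge\eta$, the conditional density of the $y$-coordinates given the others is bounded. The expected time spent in $\mathcal T$ during $[t_*,t_*+2\epsilon]$ is therefore at most $C\epsilon^3$.

Now start from any $x\in\mathcal T$, and let $\epsilon^2\le t\le\epsilon$. The part of $\mathcal T$ within distance $(1+3L)\sqrt t$ of $x$ has volume at least $c\epsilon^2t^{(d-2)/2}$. The transition density there is at least $ct^{-d/2}$. The expected time in $\mathcal T$ over the next $\epsilon$ units is thus at least
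$$c\int_{\epsilon^2}^{\epsilon}\frac{\epsilon^2}{t}\,dt=c\epsilon^2\log(1/\epsilon).$$
By the strong Markov property, the visit has probability at most $C\epsilon/\log(1/\epsilon)$. Sum over the $O(1/\epsilon)$ sets and let $\epsilon\to0$. This shows that (3) has probability zero, and hence $\Pr(A_N)\to0$.

*The payoff.* If $\eta\le t_\tau\le T-\eta$, $Z_\tau>0$, and the path stays in $B$, then $A_N$ occurs. These exercise times therefore contribute at most $E[Z^*;X\text{ leaves }B]+o(1)$ to $\underline V^N$.

The event $A=\{t_\tau<\eta\}$ is known at time $\eta$. The paths of $Z$ are continuous and dominated by $Z^*$, and the conditional expectation of $Z(T)$ at time $\eta$ tends to $V^E$ in $L^1$ as $\eta\to0$. The remaining exercise times thus contribute at most
$$h(S_0)\Pr(A)+V^E\Pr(A^c)+\omega(\eta),$$
where $\omega(\eta)\to0$ and $\omega$ does not depend on $N$. Let $N\to\infty$, then let $B$ increase to $\mathcal D$, and finally let $\eta\to0$. □

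### 3.2. The Lower Bound with Neural Networks

Let $\theta(z)=1/(1+e^{-z})$. Fix $m$ and $R$, and let $\mathcal F$ consist of the networks
$$f(s)=c+\sum_{l=1}^m\alpha_l\,\theta(\beta_l+w_l\cdot s),\qquad c\in\mathbb R,\quad|\alpha_l|,|\beta_l|,|w_l|\le R.\tag{4}$$
All parameters are trained.

The training region is a box of prices $\mathcal D=(\underline s,\overline s)^d$, with $0<\underline s<\overline s<\infty$. The training distribution $\mu_j$ has density $\pi(t_j,\cdot)$ on $\mathcal D$, where $\pi$ is positive and continuously differentiable on $(0,T]\times\overline{\mathcal D}$. One example is the law of $S_{t_j}$ conditioned on the box. Write $\|\cdot\|_j$ for the norm of $L^2(\mu_j)$. For $1\le j<N$, we require only that
$$\int(\widetilde Q_j-P\widetilde V_{j+1})\,d\mu_j=0,\qquad\|\widetilde Q_j-P\widetilde V_{j+1}\|_j\le\|\widetilde Q_{j+1}-P\widetilde V_{j+1}\|_j.\tag{5}$$

A global least-squares fit satisfies (5). So does any descent method within (4) that starts from the previously fitted network, as Haugh and Kogan's training does, provided it ends by refitting the constant $c$.

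**Theorem 2 (Neural Networks).** *Consider the call on the maximum or on the geometric mean of $d\ge2$ stocks. For any fixed $m$, $R$, and box $\mathcal D$, and any fits of the form (4) that satisfy (5), the lower bound satisfies (1).*

**Proof.** See Appendix A.1. □

The last term of (1) depends on neither $m$ nor $R$, and it tends to zero as the box grows. For scale, Haugh and Kogan's five-asset call on the maximum with $S_0=100$ has European price 23.052, and they report a lower bound of 26.611 with 100 dates. On a large box, the algorithm of Theorem 2 eventually loses essentially all of this difference.

### 3.3. The Two Bounds with Polynomial Regression

Now let $\mathcal F$ be the polynomials of degree at most $n$ in the log-prices. Let $\widetilde Q_j$ be the orthogonal projection of $P\widetilde V_{j+1}$ onto $\mathcal F$ under the law of $X_{t_j}$. No box or coefficient bound is imposed.

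**Theorem 3 (The Role of Dimension).** *For the basket put with this regression, the following hold.*

*(a) For every $d\ge1$,*
$$\epsilon_n:=\sup_{N\ge1}\max\Big\{\overline V^N-V^N,\ \max_{j<N}\big\|(\widetilde Q_j-Q_j)(X_{t_j})\big\|_{L^2}\Big\}\longrightarrow0\quad\text{as }n\to\infty.$$

*(b) If $d\ge2$, then for every $n$,*
$$\limsup_{N\to\infty}\underline V^N\le\max\{h(S_0),V^E\}.$$

*(c) If $d=1$, then*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\,(V^N-\underline V^N)=0.$$

**Proof.** See Appendix A.2. □

Suppose that $r>0$ and the option starts at the money. The early exercise premium is then positive. Indeed, at time $T/2$ the payoff has positive probability of exceeding $Ke^{-rT/2}$, which bounds the European value. For $d\ge2$, parts (a) and (b) show that the algorithm can lose this entire premium while its mean-square error is arbitrarily small at every date.

Theorem 3 of Haugh and Kogan therefore cannot be improved to a bound that is independent of $N$ and vanishes with the largest per-date $L^2$ error. This is so even when the model is fixed and the approximations come from Q-value iteration.

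## 4. Conclusions

When exercise dates are dense, an accurate continuation value need not give a useful exercise rule. In our examples the algorithm pushes the fit above the payoff, and in two or more dimensions the remaining contact points are not hit. For the basket put with polynomials of high degree, a wide duality gap at large $N$ comes from the lower bound, and the dual bound remains accurate.

The results are asymptotic and give no rate in $N$. They concern exact expectations and fixed architectures. They do not cover the Longstaff–Schwartz method, or the sorted inputs, extra features, and policy fixing that Haugh and Kogan use in their experiments. Whether those devices prevent the collapse, and how quickly the architecture must grow with $N$ without them, remain open.

## Appendix A. Proofs

We use two classical results.

**Ax's theorem** (Ax 1971). If analytic germs $\ell_1,\dots,\ell_k$ on a manifold are linearly independent over $\mathbb Q$ modulo constants, then
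$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\ell_1,\dots,\ell_k,e^{\ell_1},\dots,e^{\ell_k})\ge k+\operatorname{rank}(d\ell_1,\dots,d\ell_k).$$

**Cartan's division theorem** (Gunning and Rossi 1965, §II.D). Given holomorphic germs $\gamma_1,\dots,\gamma_k$ at a point, there are arbitrarily small closed polydiscs about the point, each with a constant $C$, such that the following holds. If $\gamma$ is holomorphic near the polydisc and its germ lies in the ideal generated by the $\gamma_i$, then $\gamma=\sum c_i\gamma_i$ on the polydisc, with $\sup|c_i|\le C\sup|\gamma|$.

### A.1. Proof of Theorem 2

We verify the hypotheses of Theorem 1. The first lemma is a Bernstein-type inequality for analytic families, proved by the ideal-theoretic method used in Roytwarf and Yomdin (1997).

**Lemma 2.** *For each $q$ there is a constant $C$ such that all networks $f,f'$ in (4) satisfy*
$$\|f-f'\|_{C^q(\overline{\mathcal D})}\le C\|f-f'\|_{L^2(\mathcal D)}.$$

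**Proof.** If $|c-c'|>4mR+1$, then $|f-f'|\ge|c-c'|/2$ everywhere, and the claim is immediate. Otherwise $f-f'=D(\vartheta,\cdot)$, where the parameter $\vartheta$ ranges over a compact set. It suffices to argue near one parameter $\vartheta_0$. The function $D$ is holomorphic on a complex neighborhood of $\{\vartheta_0\}\times\overline{\mathcal D}$.

Consider the germs at $\vartheta_0$ of the functions $\vartheta\mapsto\int_{\mathcal D}D(\vartheta,x)\phi(x)\,dx$, for $\phi\in L^2(\mathcal D)$. The ring of germs is Noetherian, so finitely many of them, $\gamma_1,\dots,\gamma_k$, generate the same ideal as all of them.

Let $|\alpha|\le q$, and let $\psi\in C_c^\infty(\mathcal D)$ satisfy $\|\psi\|_{L^1}\le1$. By integration by parts, $\gamma(\vartheta)=\int\partial^\alpha_xD(\vartheta,x)\psi(x)\,dx$ lies in the ideal. On a small polydisc it is bounded uniformly in $\psi$. Cartan's theorem gives, for real $\vartheta$ in that polydisc,
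$$|\gamma(\vartheta)|\le C\sum_i|\gamma_i(\vartheta)|\le C'\|D(\vartheta,\cdot)\|_{L^2(\mathcal D)}.$$
Take the supremum over $\psi$. □

Fix $\eta$, and consider indices with $\eta\le t_j<T$. Constants below do not depend on $j$ or $N$. Write $f_j=\widetilde Q_j$, let $c_j$ be its constant term, and set
$$u_j=(h-f_j)^+,\qquad M_j=\int f_j\,d\mu_j.$$
We use the following elementary facts.

- The norms $\|\cdot\|_j$ are uniformly equivalent to that of $L^2(\mathcal D)$, and $d\mu_j/d\mu_{j+1}=1+O(\Delta)$.
- We have $|f_j-c_j|\le mR$, and the first two price derivatives of $f_j$ are uniformly bounded.
- Starting from $S_0\in\mathcal D$, both $E|S_\Delta-S_0|^2$ and $E(h(S_\Delta)-h(S_0))^2$ are $O(\Delta)$.

*Condition (i).* By (5), $M_j=\int P\widetilde V_{j+1}\,d\mu_j\ge0$. Let $H=\sup_{\mathcal D}h$. If $c_{j+1}\le H+mR+1$, then $\widetilde V_{j+1}\le h+C$, and so $M_j\le C$.

Otherwise $f_{j+1}\ge H+1$ everywhere. Then $u_{j+1}\le(h-H-1)^+$, and the inequality $(z-1)^+\le z^2$ gives $Pu_{j+1}\le C\Delta$ on $\mathcal D$. Itô's formula gives $Pf_{j+1}\le f_{j+1}+C\Delta$ there. Hence $M_j\le M_{j+1}+C\Delta$, because the constant $c_{j+1}$ is unaffected by the change of measure.

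In both cases $M_j\le\max(C,M_{j+1}+C\Delta)$, and $M_N=0$. The $M_j$ are therefore bounded, and so are the $c_j$. All parameters lie in a compact set, which proves (i).

*Condition (ii).* Put
$$\rho_j=P\widetilde V_{j+1}-f_{j+1},\qquad a_j=\int Pu_{j+1}\,d\mu_j\ge0,\qquad D_j=f_j-f_{j+1}.$$
Uniformly on $\mathcal D$,
$$\rho_j=Pu_{j+1}+O(\Delta)=u_{j+1}+O(\sqrt\Delta).\tag{A1}$$
The first condition in (5) gives $M_j-M_{j+1}=a_j+O(\Delta)$, so $\sum_ja_j\le C$. The second gives
$$\|D_j\|_j^2\le2\langle D_j,\rho_j\rangle_j\le C\sup_{\mathcal D}|D_j|\,(a_j+\Delta).\tag{A2}$$
By Lemma 2, $\|D_j\|_{C^q(\overline{\mathcal D})}\le C_q(a_j+\Delta)$. Summing over $j$ proves (ii).

*Condition (iii).* Pointwise, $u_j\le|u_{j+1}-D_j|$. By (A1) and (A2),
$$\|u_j\|_j^2\le\|u_{j+1}\|_j^2+2\langle D_j,\rho_j-u_{j+1}\rangle_j\le(1+C\Delta)\|u_{j+1}\|_{j+1}^2+C\sqrt\Delta\,(a_j+\Delta).$$
For large $N$, some $k<N$ with $t_k\ge T-\eta$ has $a_k\le C\Delta$. Since $u_{k+1}$ is bounded on $\mathcal D$, (A1) gives $\|u_{k+1}\|_{k+1}^2\le C\sqrt\Delta$. Iterating backward yields $\|u_j\|_j^2\le C\sqrt\Delta$ throughout $J_N$, which proves (iii).

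*Thin contact.* Suppose that $f\ge h$ on $\mathcal D$, and that $f=g_i$ on a hypersurface $\mathcal S\subset\mathcal D$. Relabel so that $i=1$. Since $f-g_1\ge0$, we also have $\nabla f=\nabla g_1$ on $\mathcal S$. We work in price coordinates.

Let $\ell_1,\dots,\ell_k$ be a basis of the free abelian group generated by the linear forms $s_1,\dots,s_d,w_1\cdot s,\dots,w_m\cdot s$. Put $y_i=e^{\ell_i}$. Then $f$ and its derivatives are rational functions of $y$, with denominators that are positive when all $y_i>0$. We claim that, on $\mathcal S$,
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(s,y)\le k+d-2.\tag{A3}$$

For the call on the maximum, $\partial_1f=1$ on $\mathcal S$. This is a nontrivial algebraic relation among the $y_i$, because a bounded function cannot have $\partial_1f\equiv1$. Moreover $s_1=K+f\in\mathbb C(y)$ on $\mathcal S$. The transcendence degree is thus at most $(k-1)+(d-1)$.

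For the geometric mean, $s_i=(f+K)/(d\,\partial_if)\in\mathbb C(y)$ on $\mathcal S$ for every $i$. The transcendence degree is at most $k$. Since $d\ge2$, (A3) holds in both cases.

The differentials of the $\ell_i$ have rank $d-1$ on $\mathcal S$. By (A3) and Ax's theorem, a nontrivial integer combination of the $\ell_i$ is constant near a point of $\mathcal S$. This combination is a nonzero linear form. Hence $\mathcal S$ contains an open piece of a hyperplane $\mathcal H\subset\mathbb R^d$. We now use that $f$ is bounded and analytic on all of $\mathbb R^d$.

For the geometric mean, the identity $(f+K)^d=s_1\cdots s_d$ extends to $\mathcal H$. The product is a bounded polynomial on $\mathcal H$, so it is constant, and its value is positive. But some coordinate is nonconstant on $\mathcal H$ and therefore vanishes at some point. This is a contradiction.

For the maximum, the identity $f=s_1-K$ extends to $\mathcal H$. Boundedness forces $\mathcal H=\{s_1=s_*\}$, with $s_*\in(\underline s,\overline s)$. The box contains a point with $s_1=s_*<s_2$, and there $f<s_2-K\le h$. This is again a contradiction, and Theorem 1 applies. □

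### A.2. Proof of Theorem 3

Here we work with discounted random variables, and $\|\cdot\|$ is the $L^2$ norm. Set
$$q_j=e^{-rt_j}\widetilde Q_j(X_{t_j}),\qquad u_j=(Z_j-q_j)^+,$$
so that $v_j=q_j+u_j$. Let $\Pi_j$ be the projection onto polynomials of degree at most $n$ in $W_{t_j}$, and let $\bar u_j=\Pi_ju_j$.

The Hermite martingales form an orthogonal basis at each positive time. Hence $\Pi_jE_j=E_j\Pi_{j+1}$ on functions of $W_{t_{j+1}}$, and
$$q_j=\Pi_jE_jv_{j+1}=E_j(q_{j+1}+\bar u_{j+1}).\tag{A4}$$
With $\kappa=rK$, Jensen's inequality and $\delta_i\ge0$ give
$$Z_j\le E_jZ_k+\kappa(t_k-t_j),\qquad j\le k.\tag{A5}$$

**Lemma 3.** *For all $j$, $\|v_j-K\|\le\|q_j-K\|\le K$. For each $\eta\in(0,T)$ there is a constant $C_\eta$, independent of $n$ and $N$, such that*
$$\max_{t_j\le T-\eta}\|u_j\|^2\le C_\eta\Delta,\qquad\sum_{0<t_j\le T-\eta}\|\bar u_j\|^2\le C_\eta\Delta,\qquad\sum_{0<t_j\le T-\eta}\|\bar u_j\|\le C_\eta.$$

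**Proof.** Since $Z_j\le K$, we have $(v_j-K)^2+u_j^2\le(q_j-K)^2$. By (A4), $\|q_j-K\|\le\|v_{j+1}-K\|$. Starting from $q_N=0$, these inequalities give the first assertion, together with $\sum_j\|u_j\|^2\le K^2$. In particular, some $k$ with $t_k>T-\eta$ has $\|u_k\|^2\le K^2\Delta/\eta$.

By (A4) and (A5),
$$Z_j-q_j\le E_j(u_{j+1}-\bar u_{j+1}+\kappa\Delta).$$
The variable $u_{j+1}-\bar u_{j+1}$ is orthogonal to constants and to $\bar u_{j+1}$. Therefore
$$\|u_j\|^2+\|\bar u_{j+1}\|^2\le\|u_{j+1}\|^2+\kappa^2\Delta^2.$$
Summing backward from $k$ proves the first two displayed bounds. The third follows by Cauchy–Schwarz. □

We also need a standard fact about one-sided approximation, which we prove in the required form.

**Lemma 4.** *Given $d$ and $T,L,\xi>0$, there is an $n$ with the following property. Every $L$-Lipschitz function $\phi:\mathbb R^d\to[0,1]$ has a polynomial majorant $p$ of degree at most $n$ such that $\|(p-\phi)(W_t)\|\le\xi$ for all $t\le T$.*

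**Proof.** Fix $A>0$ and $\xi'\in(0,1)$. Extend $\phi$ from the ball $|w|\le A$ to a continuous periodic function with values in $[0,1]$. Uniform approximation gives a trigonometric polynomial $\psi$ with $0\le\psi\le2$ everywhere and $\phi\le\psi\le\phi+\xi'$ on the ball. By Arzelà–Ascoli, finitely many $\psi$ serve all $\phi$.

The function $\psi+|w|^2/A^2$ dominates $\phi$ everywhere. For large $A$ and small $\xi'$, it is within $\xi/2$ of $\phi$ in all the required norms.

Replace each term $a\cos(\omega\cdot w+\varphi)$ of $\psi$ by its Taylor polynomial of degree $2k-1$ plus $|a|(\omega\cdot w)^{2k}/(2k)!$. This preserves domination. The added error tends to zero in $L^2$ as $k\to\infty$, uniformly in $t\le T$. □

**Proof of (a).** The argument is a discrete analogue of Falk's (1974) estimate for variational inequalities. Fix an integer $L$ and $\xi\in(0,1)$, and put $\beta=\kappa T/L$. Call the indices $\lfloor lN/L\rfloor$, $0\le l\le L$, *coarse*. If $j'$ is the first coarse index at or after $j$, then $t_{j'}-t_j\le T/L$.

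Let $Y_j$ be the discounted true value. Let $U_j$ be the discounted value when exercise is restricted to coarse dates. By (A5), the supermartingale $U+\beta$ dominates $Z$, so
$$U_j\le Y_j\le U_j+\beta.$$

The payoff is bounded by $K$ and is $K$-Lipschitz in log-prices. The functions defining $U_j$ inherit both properties. By Lemma 4, for all $n$ above a threshold independent of $N$, there are polynomials $p_j$ of degree at most $n$ in $W_{t_j}$ with $p_j\ge U_j$ and $\|p_j-U_j\|\le\xi$. Define
$$F_j=\beta+E_jp_{j'},\qquad e_j=v_j-F_j.$$
Then $\Pi_jF_j=F_j$, $F_j\ge Z_j$, and $\|F_j-Y_j\|\le\beta+\xi$.

For $j<N$, let $\rho_j=F_j-E_jF_{j+1}$ and $a_j=U_j-E_jU_{j+1}$. Both vanish unless $j$ is coarse. Moreover,
$$0\le a_j\le K,\qquad a_j(U_j-Z_j)=0,\qquad\sum_jEa_j\le K,\qquad\|\rho_j-a_j\|\le2\xi.$$
By (A4),
$$e_j=\max\{-(F_j-Z_j),\ z_j-a_j\},\qquad z_j=\Pi_jE_je_{j+1}-(\rho_j-a_j).$$

For real $z$ and $a,D\ge0$, the number $e=\max(-D,z-a)$ satisfies $e^2\le z^2+2aD$. Indeed, if $|e|>|z|$, then $e<0$, $|e|\le D$, and $|e|-|z|\le a$.

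Apply this with $D=F_j-Z_j$. At dates that are not coarse, it gives $\|e_j\|\le\|E_je_{j+1}\|$. The norms $\|e_j\|$ are uniformly bounded by Lemma 3, so at coarse dates it gives
$$\|e_j\|^2\le\|E_je_{j+1}\|^2+2\beta Ea_j+C\xi.$$
Since $\|e_N\|\le\beta+\xi$, summation yields, for every $j$,
$$\|e_j\|^2+\sum_{k=j}^{N-1}\|e_{k+1}-E_ke_{k+1}\|^2\le\chi^2:=(\beta+\xi)^2+2\beta K+CL\xi.\tag{A6}$$

From the identity $q_j-E_jY_{j+1}=\Pi_jE_je_{j+1}+E_j(F_{j+1}-Y_{j+1})$, we obtain
$$\|(\widetilde Q_j-Q_j)(X_{t_j})\|\le e^{rT}(\chi+\beta+\xi).$$

The martingale in $\overline V^N$ is the sum of the martingale parts $M^F$ and $M^e$ of $F$ and $e$, both started at zero. We have
$$Z_j-M^F_j\le F_0-\sum_{k<j}\rho_k\le F_0+\sum_{k<N}|\rho_k-a_k|.$$
Doob's inequality and (A6) give $E\max_j|M^e_j|\le2\chi$. Hence
$$\overline V^N\le V^N+\beta+\xi+2L\xi+2\chi.$$
Choose $L$ large, then $\xi$ small, and then $n$ large. □

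**Proof of (b).** We apply Theorem 1 with $\mathcal D=\mathbb R^d$ in log-prices, so that the last term of (1) vanishes. Fix $n$ and $\eta$. For $t_j\ge\eta$, the $L^2$ norms on $\mathcal F$ are uniformly equivalent to a fixed norm on the coefficients.

Lemma 3 bounds these coefficients, which gives (i). Its bound on $\|u_j\|$ gives (iii). On $\mathcal F$, the operator $P$ differs from the identity by $O(\Delta)$. By (A4), the coefficients of $\widetilde Q_j-\widetilde Q_{j+1}$ are therefore $O(\Delta+\|\bar u_{j+1}\|)$, and Lemma 3 gives (ii).

To verify thin contact, suppose that a polynomial $f\ge h$ agrees with $g_1$ on a hypersurface. Their gradients agree there, so $e^{x_i}=-d\,\partial_if(x)$ for every $i$. Since $d\ge2$, the hypersurface contains a nonconstant analytic arc.

On this arc, choose a maximal set of coordinates that is linearly independent over $\mathbb Q$ modulo constants. It has $k\ge1$ members. The field they generate over $\mathbb C$ contains every $x_i$, and hence every $e^{x_i}$. Its transcendence degree is at most $k$, whereas Ax's theorem requires at least $k+1$. This is a contradiction. □

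**Proof of (c).** Fix $\eta\in(0,T/2)$, and take $n\ge2$ and $\Delta\le\eta$. Let $J$ be the last index with $t_J\le T-\eta$, and set $\nu=\min(\tau,J)$. Below, constants $C$ depend only on $\eta$ and the model.

By (A4), $q_j+\sum_{k=1}^j\bar u_k$ is a martingale. Since $u_k=0$ for $k<\nu$, optional sampling gives
$$Ev_\nu=v_0+\mathcal R,\qquad\mathcal R=\sum_{k=1}^JE\big[1_{\{\nu\ge k\}}(u_k-\bar u_k)\big].$$

Let $\omega(\eta)$ be the expected oscillation of $Z(t)$ on $[T-2\eta,T]$. It tends to zero with $\eta$. We have $v_\nu=Z_\tau$ on $\{\tau\le J\}$. Also $\|v_j-Y_j\|\le\epsilon_n$ and $E(Y_J-Z_J)\le\omega(\eta)$. It follows that
$$\underline V^N\ge V^N-2\epsilon_n-2\omega(\eta)+\mathcal R.\tag{A7}$$

It remains to bound $\mathcal R$ from below. Fix $\zeta>0$, put $L=\lceil\zeta/\Delta\rceil$, and write
$$1_{\{\nu\ge k\}}=1_{\{\nu>k-L\}}-1_{\{\nu<k<\nu+L\}}.\tag{A8}$$

*The first indicator.* Let $y_k=W_{t_k}/\sqrt{t_k}$ and $\phi_k(y)=\Pr(\nu>k-L\mid y_k=y)$. If $k\le L$, then $\phi_k$ is constant. Otherwise, given $y_k=y$, the variable $y_{k-L}$ is normal with mean $y\sqrt{t_{k-L}/t_k}$ and variance $L\Delta/t_k\ge\zeta/T$. By the Markov property, $\phi_k$ is the corresponding Gaussian average of a function with values in $[0,1]$. It is therefore $\sqrt{T/\zeta}$-Lipschitz.

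Lemma 4, applied to $1-\phi_k$, provides a polynomial $p\le\phi_k$ of degree at most $n$ with $\|(p-\phi_k)(y_k)\|\le\xi_n$. Here $\xi_n\to0$ for fixed $\zeta$, uniformly in $k$ and $N$. Since $u_k\ge0$ and $E[p(y_k)u_k]=E[p(y_k)\bar u_k]$,
$$E[\phi_k(y_k)(u_k-\bar u_k)]\ge E[(p-\phi_k)(y_k)\,\bar u_k]\ge-\xi_n\|\bar u_k\|.$$
By Lemma 3, the first indicator in (A8) contributes at least $-C\xi_n$ to $\mathcal R$.

*The second indicator.* Let $\mathcal I=\{k\le J:\nu<k<\nu+L\}$. Cauchy–Schwarz and Lemma 3 give
$$E\sum_{k\in\mathcal I}|\bar u_k|\le C\sqrt{L\Delta}.$$
Fix $A>0$, and let $u'_k=u_k1_{\{|y_k|\le A\}}$. Since $n\ge2$,
$$\sum_{k=1}^JE(u_k-u'_k)\le A^{-2}\sum_{k=1}^JE[y_k^2u_k]=A^{-2}\sum_{k=1}^JE[y_k^2\bar u_k]\le CA^{-2}.$$

For the remaining part, we have the pathwise inequality
$$\Big(\sum_{k\in\mathcal I}u'_k\Big)^2\le\sum_{k=1}^J(u'_k)^2+2\sum_{\substack{1\le j<k\le J\\k-j<L}}u'_ju'_k.\tag{A9}$$

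For fixed $n$, the $u_k$ are uniformly Lipschitz as functions of $y_k\in[-A,A]$, because $\|q_k\|\le2K$. Since $\|u_k\|^2\le C\Delta$, it follows that $\max_{1\le k\le J}\sup u'_k\to0$ as $N\to\infty$. Also $Eu_k=E\bar u_k\le\|\bar u_k\|$, and these numbers have bounded sum. The first sum in (A9) thus has expectation $o(1)$.

For the second sum, compare the one-dimensional transition density with the density of $W_{t_k}$ on $\{|y_k|\le A\}$. This gives
$$E_ju'_k\le e^{A^2/2}\sqrt{\frac{T}{t_k-t_j}}\;Eu_k.$$
This is the step that requires $d=1$: the singularity in $t_k-t_j$ is integrable. The second sum in (A9) has expectation at most
$$Ce^{A^2/2}\sum_{i=1}^{L}(i\Delta)^{-1/2}\sum_{k=1}^J\|\bar u_k\|^2\le Ce^{A^2/2}\sqrt{L\Delta}.$$

Since $L\Delta\to\zeta$, these estimates yield
$$\liminf_{N\to\infty}\mathcal R\ge-C\big(\xi_n+\sqrt\zeta+A^{-2}+e^{A^2/4}\zeta^{1/4}\big).$$
Insert this in (A7). Then let $n\to\infty$, $\zeta\to0$, $A\to\infty$, and $\eta\to0$, in that order. □
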